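# How far may the Moreau parameter decrease? A sharp threshold for inertial dynamics with time scaling and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial dynamics for nonsmooth convex minimization are driven by the gradient of a Moreau envelope, whose parameter is usually required to be nondecreasing. We determine how much of this requirement can be dropped for a system with viscous and Hessian-driven damping, time scaling and Tikhonov regularization. The parameter is only assumed to be measurable, and its decrease is measured by a slope $\kappa$ and a jump size $\delta$. If $\kappa+\delta$ is smaller than the Hessian damping coefficient $\beta$, we obtain the fast rates known for monotone parameters and, for slowly vanishing regularization, strong convergence to the minimal norm solution. If $\kappa+\delta>\beta$, we construct a convex function in the plane and a trajectory which does not minimize it, however large the viscous coefficient is.

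## 1 Introduction

Let $H$ be a real Hilbert space and let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\operatorname{argmin}\Phi\neq\emptyset$. We write $\Phi^*$ for its optimal value, $x^*$ for its minimizer of least norm, and
$$\Phi_\lambda(x)=\min_{y\in H}\Big\{\Phi(y)+\frac1{2\lambda}\|x-y\|^2\Big\}$$
for its Moreau envelope. Csetnek and Karapetyants [9] introduced the system
$$\ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\nabla\Phi_{\lambda(t)}(x(t))+b(t)\nabla\Phi_{\lambda(t)}(x(t))+\varepsilon(t)x(t)=0,\qquad t\ge t_0. \tag{1}$$
Throughout, $\alpha,\beta,t_0>0$ and the functions $b,\varepsilon$ are continuously differentiable. The time scaling $b$ is positive and satisfies $0\le t\dot b(t)\le nb(t)$ for some $n\ge0$. The Tikhonov function $\varepsilon\ge0$ is nonincreasing and tends to zero.

In [9] the function $\lambda$ is differentiable and nondecreasing. However, $\lambda(t)$ is the step size of the proximal operator evaluated at time $t$, and one may wish to adjust a step size in both directions. We therefore ask how fast and how far $\lambda$ may decrease before (1) stops minimizing $\Phi$.

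### 1.1 Nonsmooth optimization with a variable Moreau parameter

Attouch and Cabot [2] proved the rate $o(1/t^2)$ for inertial dynamics governed by $\nabla\Phi_{\lambda(t)}$. Hessian-driven damping was added by Attouch and László [3], and time scaling by Boţ and Karapetyants [7], who obtained the rate $o(1/(t^2b(t)))$. Further variants are due to Karapetyants [11] and to Le and Simonetto [12]. The value estimates in all these works assume that $\lambda$ is nondecreasing, at least for large times.

The computations in [7, 9] suggest that there is some room, because their dissipation terms involve $\dot\lambda$ essentially through $\beta+\dot\lambda/2$. For instance, if $b$ is constant and the viscous and Tikhonov terms are omitted, then $g=\nabla\Phi_\lambda(x)$ satisfies
$$\frac d{dt}\Big(b\,\Phi_\lambda(x)+\frac12\|\dot x+\beta g\|^2\Big)=-b\Big(\beta+\frac{\dot\lambda}2\Big)\|g\|^2. \tag{2}$$
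So the known energies tolerate a slope above $-2\beta$. They increase at every downward jump of $\lambda$, and they give no information when $\lambda$ oscillates rapidly.

### 1.2 Tikhonov regularization

Following the smooth theory of [6], the paper [9] treats two settings. If $\int^{+\infty} t\varepsilon(t)\,dt<+\infty$, the fast rates persist. If $\varepsilon$ vanishes slowly, then $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$, and the limit exists provided the trajectory stays inside or outside the ball $B(0,\|x^*\|)$. Li, He and Xiao [13] recently removed the ball condition for smooth objectives, without Hessian damping or time scaling. We consider both settings.

### 1.3 Our contribution

For constants $\kappa,\delta\ge0$ we replace monotonicity by the one-sided condition
$$\lambda(s)\le\Big(\sqrt{\lambda(t)}+\frac{\delta}{\sqrt{b(t)}}\Big)^2+2\kappa(t-s)\qquad\text{for all }t_0\le s\le t. \tag{D}$$
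Thus $\lambda$ may increase freely and drift downwards with slope $2\kappa$. In addition, $\sqrt\lambda$ may move arbitrarily in a band of width $\delta/\sqrt b$. Monotonicity is the case $\kappa=\delta=0$. We prove that the threshold is
$$\kappa+\delta=\beta .$$

* Below the threshold, the rate $o(1/(t^2b(t)))$ and the accompanying estimates of [9] hold for measurable $\lambda$ (Theorem 5). For slowly vanishing $\varepsilon$, the whole trajectory converges strongly to $x^*$ (Theorem 6).
* Above the threshold, for every choice of $\alpha$, $b$ and $\varepsilon$, even convergence of the values can fail in $\mathbb R^2$ (Theorem 8).
* On the threshold, the fast rates still hold if $b(t)\lambda(t)\to+\infty$.

The obstruction is nonlinear. For $\kappa=0$, $\beta<\delta\le\pi\beta/2$ and unbounded $b$, the parameter $\lambda$ in our counterexample is harmless for every positive definite quadratic form (Remark 9).

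Our energy evaluates the envelope at a delayed point and with a regularized parameter. Regularizing a rough coefficient inside an energy, and testing sharpness by resonance, are ideas of Colombini, De Giorgi and Spagnolo [8] for linear wave equations. Ghisi and Gobbino [10] study the competition of such coefficients with strong damping. Points shifted along the velocity are familiar from implicit Hessian damping [1]. To our knowledge, the inequality of Lemma 2 and the closed orbit of Lemma 7, which produce matching constants, are new.

Section 2 contains the key inequality. Sections 3 and 4 treat the two convergence settings, and Section 5 gives the counterexample. Section 6 discusses the assumptions. The closed orbit is constructed in the Appendix.

## 2 Preparatory results

We recall the following facts (see [2, 5]). One has $\xi=\operatorname{prox}_{\lambda\Phi}(x)$ and $g=\nabla\Phi_\lambda(x)$ if and only if $x=\xi+\lambda g$ and $g\in\partial\Phi(\xi)$. The map $\nabla\Phi_\lambda$ is $1/\lambda$-Lipschitz, the function $(\lambda,x)\mapsto\Phi_\lambda(x)$ is continuously differentiable, and
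$$\Phi_\lambda(x)=\Phi(\xi)+\frac\lambda2\|g\|^2,\qquad \frac{\partial}{\partial\lambda}\Phi_\lambda(x)=-\frac12\|g\|^2. \tag{3}$$

With $g(t)=\nabla\Phi_{\lambda(t)}(x(t))$, we understand (1) as the first order system
$$\dot x=v-\beta g,\qquad \dot v=-\frac\alpha t(v-\beta g)-bg-\varepsilon x, \tag{4}$$
which contains no derivative of $\lambda$. Suppose that $\lambda$ is measurable and $1/\lambda$ is locally bounded. By the Cauchy–Lipschitz theorem, (4) then has a unique locally Lipschitz solution on $[t_0,+\infty)$ through any datum prescribed at any time.

Until the end of Section 4 we normalize $\Phi^*=0$ and assume that
$$\lambda>0\text{ is measurable},\qquad \text{(D) holds with }\kappa+\delta\le\beta,\qquad c_1:=\inf_{t\ge t_0}\sqrt{b(t)\lambda(t)}>0. \tag{5}$$
The last condition is weaker than the assumption $\inf\lambda>0$ of [9]. The letters $c,C$ denote positive constants independent of $t$, which may change from line to line.

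Put $\sigma=\beta-\kappa\geq\delta$ and $\bar\lambda(t)=\sup_{t_0\le s\le t}\{\lambda(s)-2\kappa(t-s)\}$, and define
$$\gamma=\frac\sigma{2b},\qquad r=\frac\sigma{2\sqrt b},\qquad m=\max\Big\{\sqrt{\bar\lambda}-\frac\delta{2\sqrt b},\,r\Big\},\qquad \mu=m^2+\kappa\gamma .$$
Here $\gamma$ is the delay and $\mu$ is the regularized parameter.

**Lemma 1.** *Let $\delta_1=\max\{\delta,\sigma-2c_1\}$. Then:*

1. *$|m-\sqrt\lambda|\le \delta_1/(2\sqrt b)\le r\le m$;*
2. *$c\lambda\le m^2\le\mu\le C\lambda$;*
3. *$\mu$ is the sum of a nondecreasing function and a $C^1$ function, and $\dot\mu\ge-2\kappa-C/(tb)$ almost everywhere.*

*Proof.* By (D), $\sqrt\lambda\le\sqrt{\bar\lambda}\le\sqrt\lambda+\delta/\sqrt b$. Moreover, $r-\sqrt\lambda\le(\sigma-2c_1)/(2\sqrt b)$. This gives the first claim. It follows that $\sqrt\lambda\le2m$ and $m\le\sqrt\lambda+r$. Since $r^2+\gamma\le C/b\le C\lambda$, the second claim holds.

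The function $\bar\lambda+2\kappa t$ is nondecreasing. For $a\geq 0$, the expression $(\sqrt u-a)_+^2$ is nondecreasing and $1$-Lipschitz in $u$, and nonincreasing in $a$. Hence $\big(\sqrt{\bar\lambda}-\delta/(2\sqrt b)\big)_+^2+2\kappa t$ is nondecreasing. As $r$ is nonincreasing, $m^2-r^2+2\kappa t$ is nondecreasing too. Finally, $\mu-(m^2-r^2)$ is a constant multiple of $1/b$, and $\dot b/b^2\le n/(tb)$. ∎

The next lemma takes the place of (2).

**Lemma 2.** *There is a constant $c_0\ge0$, positive if $\kappa+\delta<\beta$, with the following property. For all $t\ge t_0$ and $x,v\in H$, the vectors $g=\nabla\Phi_\lambda(x)$ and $h=\nabla\Phi_\mu(x-\gamma v)$ satisfy*
$$S:=\langle h-g,v\rangle-\Big(\kappa+\frac\sigma2\Big)\langle h,g\rangle+\kappa\|h\|^2\le-c_0\big(\|g\|+\|h\|\big)^2 .$$

*Proof.* If $\sigma=0$, then $\delta=\gamma=0$ and $\mu=\lambda$, so $h=g$ and $S=0$.

Let $\sigma>0$. We have $g\in\partial\Phi(x-\lambda g)$ and $h\in\partial\Phi(x-\gamma v-\mu h)$. Monotonicity of $\partial\Phi$ gives
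$$\gamma\langle h-g,v\rangle\le\langle h-g,\lambda g-\mu h\rangle .$$
Since $\mu-\kappa\gamma=m^2$ and $\gamma\sigma/2=r^2$, we obtain $\gamma S\le-Q$, where
$$Q=m^2\|h\|^2+\lambda\|g\|^2-(\lambda+m^2-r^2)\langle h,g\rangle .$$
The coefficient $\lambda+m^2-r^2$ is positive. By the Cauchy–Schwarz inequality and Lemma 1,
$$\begin{aligned}
bQ&\ge b\big(m\|h\|-\sqrt\lambda\|g\|\big)^2+b\big(r^2-(m-\sqrt\lambda)^2\big)\|h\|\|g\|\\
&\ge c_1^2\Big(\frac m{\sqrt\lambda}\|h\|-\|g\|\Big)^2+\frac{\sigma^2-\delta_1^2}4\|h\|\|g\|\ \ge\ 0.
\end{aligned}$$
If $\kappa+\delta<\beta$, then $\delta_1<\sigma$. As $m/\sqrt\lambda$ stays in a compact subset of $(0,+\infty)$, the last expression is then at least $c(\|g\|+\|h\|)^2$. The lemma follows from $S\le-2bQ/\sigma$. ∎

## 3 Fast convergence rates of the values

In addition to (5), we make the following assumptions.

> **(A)** $\alpha>n+3$.
>
> **(B)** Either $\kappa+\delta<\beta$ and $\dfrac{t\varepsilon(t)}{b(t)}\to0$, or $\kappa+\delta=\beta$ and $\dfrac{1+t^2\varepsilon(t)}{b(t)\lambda(t)}\to0$.

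Along a solution of (4), put
$$y=x-\gamma v,\qquad F=\Phi_\mu(y),\qquad h=\nabla\Phi_\mu(y),\qquad G=\|g\|+\|h\|,$$
and define
$$W=bF+\frac12\|v\|^2+\frac\varepsilon2\|x\|^2 .$$

The function $F$ need not be continuous. However, by Lemma 1 and (3), on every compact interval there is an $M$ such that $F(t)-F(s)\le M(t-s)$ for $s\le t$. Thus $F-Mt$ is nonincreasing there. Consequently $F$ is differentiable almost everywhere, and $F(t)-F(s)\le\int_s^t\dot F$. The one-sided Lipschitz bound is preserved when we multiply by a positive $C^1$ function or add a locally Lipschitz one. All differential inequalities below may therefore be integrated.

**Lemma 3.** *For $z\in\operatorname{argmin}\Phi$ and all $t\geq t_0$,*
$$b\,\Phi_\lambda(x)+b\lambda G^2\le C\big(bF+\|v\|^2\big), \tag{6}$$
$$bF\le b\langle g,x-z\rangle+CG\sqrt W. \tag{7}$$
*Moreover, almost everywhere,*
$$\dot W\le\dot bF-\frac\alpha t\|v\|^2+\frac{\dot\varepsilon}2\|x\|^2-c_0bG^2+C\Big(\frac1t+\sqrt\varepsilon\Big)G\sqrt W. \tag{8}$$

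*Proof.* Let $\xi=x-\lambda g$ and $\eta=y-\mu h$, so that $F=\Phi(\eta)+\frac\mu2\|h\|^2$. Then
$$\Phi_\lambda(x)\le\Phi(\eta)+\frac{\|\mu h+\gamma v\|^2}{2\lambda}\le CF+\frac Cb\|v\|^2 .$$
Together with $\lambda\|g\|^2\le2\Phi_\lambda(x)$ and $\mu\|h\|^2\le2F$, this proves (6). In particular,
$$G\le C\sqrt{W/(b\lambda)}\le C\sqrt W. \tag{9}$$

Next, $\Phi(\eta)\le\Phi(\xi)+\langle h,\eta-\xi\rangle$ and $\eta-\xi=\lambda g-\mu h-\gamma v$. Hence
$$F\le\Phi(\xi)+\lambda\langle h,g\rangle-\frac\mu2\|h\|^2-\gamma\langle h,v\rangle\le\Phi_\lambda(x)+\frac{\lambda-\mu}2\|h\|^2+\gamma\|h\|\|v\| .$$
Lemma 1 gives $b(\lambda-\mu)\le br(\sqrt\lambda+m)\le C\sqrt{b\lambda}$, and convexity gives $\Phi_\lambda(x)\le\langle g,x-z\rangle$. Now (7) follows from (9).

Finally, (4) and $b\gamma=\sigma/2$ yield
$$\dot y=v-\Big(\kappa+\frac\sigma2\Big)g+\gamma\Big(\frac\alpha t(v-\beta g)+\varepsilon x\Big)-\dot\gamma v,$$
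$$\frac d{dt}\Big(\frac12\|v\|^2+\frac\varepsilon2\|x\|^2\Big)=-b\langle g,v\rangle-\frac\alpha t\|v\|^2+\frac{\dot\varepsilon}2\|x\|^2+\frac{\alpha\beta}t\langle g,v\rangle-\beta\varepsilon\langle g,x\rangle .$$
Almost everywhere we have $\dot F=\langle h,\dot y\rangle-\frac{\dot\mu}2\|h\|^2$. Using $b|\dot\gamma|\le C/t$ and Lemma 1, we get
$$\dot W\le\dot bF-\frac\alpha t\|v\|^2+\frac{\dot\varepsilon}2\|x\|^2+bS+CG\Big(\frac{\|v\|+G}t+\varepsilon\|x\|\Big).$$
Lemma 2 and (9) give (8). ∎

We now combine $W$ with the usual anchoring terms, as in [6, 7, 9]. For $z\in\operatorname{argmin}\Phi$ and $n+2<q<\alpha-1$, let
$$K=t\langle x-z,v\rangle+\frac{\alpha-1}2\|x-z\|^2,\qquad E_q=t^2W+qK.$$
Equivalently,
$$E_q=t^2bF+\frac{t^2\varepsilon}2\|x\|^2+\frac12\|tv+q(x-z)\|^2+\frac{q(\alpha-1-q)}2\|x-z\|^2. \tag{10}$$
Thus $E_q$ lies between two positive multiples of $t^2W+\|x-z\|^2$.

**Lemma 4.** *Under (5), (A) and (B), for almost all large $t$,*
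$$\dot E_q\le-ct\big(bF+\|v\|^2\big)+\frac12\frac{d(t^2\varepsilon)}{dt}\|x\|^2-qt\varepsilon\langle x,x-z\rangle-\frac{c_0}2t^2bG^2+o(1)\,tW, \tag{11}$$
$$\dot E_q\le-ctW-\frac q2t\varepsilon\|x-z\|^2-\frac{c_0}2t^2bG^2+\frac q2t\varepsilon\|z\|^2. \tag{12}$$

*Proof.* By (4),
$$\dot K=t\|v\|^2-\beta t\langle g,v\rangle-(tb-\beta)\langle g,x-z\rangle-t\varepsilon\langle x,x-z\rangle .$$
For large $t$ we have $tb\geq\beta$, and $\beta F=o(1)\,tW$. Hence (7) and (8) give
$$\begin{aligned}
\dot E_q\le{}&(n+2-q)tbF+(q+1-\alpha)t\|v\|^2+\frac12\frac{d(t^2\varepsilon)}{dt}\|x\|^2-qt\varepsilon\langle x,x-z\rangle\\
&-c_0t^2bG^2+R+o(1)\,tW,
\end{aligned}$$
where $R=Ct(1+t\sqrt\varepsilon)G\sqrt W$. In the first case of (B) we have $c_0>0$, and Young's inequality gives
$$R\le\frac{c_0}2t^2bG^2+C\,\frac{1+t^2\varepsilon}{b}\,W=\frac{c_0}2t^2bG^2+o(1)\,tW .$$
In the second case, $R=o(1)\,tW$ by (9). This proves (11).

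Inequality (12) follows from (11), using $\frac d{dt}(t^2\varepsilon)\le2t\varepsilon$, $q>2$ and $2\langle x,x-z\rangle=\|x\|^2+\|x-z\|^2-\|z\|^2$. ∎

**Theorem 5.** *Assume (5), $\alpha>n+3$ and $\int_{t_0}^{+\infty}t\varepsilon(t)\,dt<+\infty$. If $\kappa+\delta=\beta$, assume also that $b(t)\lambda(t)\to+\infty$. Let $x$ be any trajectory and $\xi(t)=\operatorname{prox}_{\lambda(t)\Phi}(x(t))$. Then $x$ is bounded and, as $t\to+\infty$,*
$$0\le\Phi(\xi(t))-\Phi^*\le\Phi_{\lambda(t)}(x(t))-\Phi^*=o\Big(\frac1{t^2b(t)}\Big),\qquad \|\dot x(t)\|=o\Big(\frac1t\Big),$$
$$\|\nabla\Phi_{\lambda(t)}(x(t))\|=o\Big(\frac1{t\sqrt{b(t)\lambda(t)}}\Big),\qquad\|\xi(t)-x(t)\|=o\Big(\frac{\sqrt{\lambda(t)}}{t\sqrt{b(t)}}\Big).$$
*If $\kappa+\delta<\beta$, then $\int_{t_0}^{+\infty}t^2b(t)\|\nabla\Phi_{\lambda(t)}(x(t))\|^2dt<+\infty$. If $\lambda(t)=O(t^2b(t))$, then $x(t)$ converges weakly to a minimizer of $\Phi$.*

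*Proof.* Since $\varepsilon$ is nonincreasing, $\frac38t^2\varepsilon(t)\le\int_{t/2}^ts\varepsilon(s)\,ds\to0$. So (B) holds. By (12), the nonnegative function $E_q$ has a finite limit, and $tW$ and $c_0t^2bG^2$ are integrable. In particular, $x$ is bounded.

Taking two different values of $q$, we see that $K$ and $t^2W$ have finite limits. The limit of $t^2W$ is zero, because $tW$ is integrable. The rates now follow from (3), (6), (9) and $\dot x=v-\beta g$.

Since $tv\to0$ and $K$ converges, $\|x(t)-z\|$ converges for every minimizer $z$. If $\lambda=O(t^2b)$, then $x-\xi\to0$. As $\Phi(\xi)\to0$, weak lower semicontinuity shows that every weak cluster point of $x$ is a minimizer. Opial's lemma completes the proof. ∎

## 4 Strong convergence of the trajectories

The same energy covers slowly vanishing regularization. In step (ii) below we use the variational inequality of $x^*$ in the manner of [13].

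**Theorem 6.** *Assume (5), (A) and (B). Suppose that $t^2\varepsilon(t)$ is positive and nondecreasing, and that $\lambda(t)\varepsilon(t)/b(t)\to0$. Then, for every trajectory, $x(t)$ and $\operatorname{prox}_{\lambda(t)\Phi}(x(t))$ converge strongly to $x^*$, and*
$$\Phi_{\lambda(t)}(x(t))-\Phi^*=o\Big(\frac{\varepsilon(t)}{b(t)}\Big)\quad\text{as }t\to+\infty .$$

*Proof.* Take $z=x^*$ and put $a(t)=t^2\varepsilon(t)\ge a(t_0)>0$.

(i) By (10) and (12), $t\dot E_q\le-cE_q+Ca$ for almost all large $t$. We multiply by $t^{c-1}$ and integrate. Since $a$ is nondecreasing, this gives $E_q=O(a)$, and hence $W=O(\varepsilon)$.

So $x$ is bounded. By (6), $\xi=\operatorname{prox}_{\lambda\Phi}(x)$ satisfies $\Phi(\xi)\to0$ and $\|x-\xi\|^2=O(\lambda\varepsilon/b)\to0$. All weak cluster points of $x$ are therefore minimizers.

Let $P=\langle x^*,x-x^*\rangle$. Since $x^*$ is the projection of $0$ onto $\operatorname{argmin}\Phi$, we get $\liminf_{t\to+\infty} P(t)\ge0$. In other words, $P=|P|+o(1)$.

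(ii) Define
$$\widetilde E=E_q-\frac a2\|x^*\|^2,\qquad N=t^2\big(bF+\|v\|^2\big)+a\big(\|x-x^*\|^2+|P|\big).$$
Because $\|x\|^2-\|x^*\|^2=\|x-x^*\|^2+2P$, formula (10) gives $cN-o(a)\le\widetilde E\le CN$. By (11) and $t^2W=O(a)$,
$$t\frac{d\widetilde E}{dt}\le-ct^2\big(bF+\|v\|^2\big)-\Big(qa-\frac{t\dot a}2\Big)\|x-x^*\|^2-(qa-t\dot a)P+o(a).$$
Here $0\le t\dot a\le2a$ and $q>2$, so the right-hand side is at most $-cN+o(a)$. With a smaller constant $c$, we obtain $t\,d\widetilde E/dt\le-c\widetilde E+o(a)$.

Integrating as in (i) gives $\limsup_{t\to+\infty}\widetilde E/a\le0$, whence $N=o(a)$. Thus $x\to x^*$ and $bF+\|v\|^2=o(\varepsilon)$. The remaining claims follow from (i) and (6). ∎

## 5 Failure of convergence above the threshold

We look for a closed orbit on which small variations of $\lambda$ supply as much energy as the Hessian damping removes. The next lemma, proved in the Appendix, provides it.

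**Lemma 7.** *Let $0<\tau<1/2$. There exist a coercive, Lipschitz continuous convex function $\Psi:\mathbb R^2\to\mathbb R$ and a $T$-periodic solution $X$ of*
$$X''=-\nabla f(X),\qquad f:=\Psi_1,$$
*which traverses a smooth simple closed curve $\Gamma$ once per period with constant speed $V>0$, such that the following statements hold.*

1. *The function $f$ is $C^\infty$ near $\Gamma$. On $\Gamma$ one has $f=0$, $\nabla f\ne0$ and $0\prec\nabla^2f\prec\mathrm{Id}$.*
2. *With $\phi=\|\nabla f(X)\|$ and $I=\int_0^T\phi^2\,ds$,*
$$\int_0^T\phi|\phi'|\,ds>(1-\tau)I,\qquad T\min\phi^2<\tau I .$$
3. *The return map of the orbit within its energy level has multipliers $\Lambda>1$ and $1/\Lambda$.*

**Theorem 8.** *Let $\kappa+\delta>\beta$, and let $\alpha,b,\varepsilon$ be arbitrary as in Section 1. There exist a coercive, Lipschitz continuous convex function $\Phi:\mathbb R^2\to\mathbb R$, a locally Lipschitz function $\lambda$ satisfying (D) with $0<\inf\lambda\le\sup\lambda<+\infty$, and a bounded nonconvergent trajectory of (1) such that*
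$$\liminf_{t\to+\infty}\Phi\big(\operatorname{prox}_{\lambda(t)\Phi}(x(t))\big)>\Phi^*. \tag{13}$$
*If $b(t)\to+\infty$, one can also arrange that $\lambda(t)\to1$.*

*Proof.* Choose $\tau\in(0,1/2)$ with $(1-\tau)^2(\kappa+\delta)>\beta$ and apply Lemma 7.

(i) *The modulation.* By the second property, there are smooth $T$-periodic functions $\chi,\psi$ such that
$$|\chi|\le1,\quad\int_0^T\chi\phi\phi'\ge(1-\tau)I,\qquad \psi\ge0,\quad\int_0^T\psi=T,\quad\int_0^T\psi\phi^2\le\tau I .$$
Let $U_1$ be the periodic primitive of $2(1-\tau)\kappa(\psi-1)$ whose maximum is zero. Put $U_2=(1-\tau)\delta(\chi-1)$ and $U=U_1+U_2$. Both $U_1$ and $U_2$ are nonpositive. Integrating the term with $U_1$ by parts, we find
$$J:=\int_0^TU\phi\phi'\,ds\ge(1-\tau)^2(\kappa+\delta)I>\beta I. \tag{14}$$
We regard $U_1,U_2$ as functions on $\Gamma$ and extend them smoothly to a neighbourhood by the nearest point projection.

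(ii) *Rescaling.* For $L\geq 1$, let $\Phi=\Psi/L$ and set
$$\omega=\sqrt{b/L},\qquad\nu=\frac1{L\omega}=\frac{1}{\sqrt{Lb}},\qquad w=\frac v\omega,\qquad e=f(x)+\frac12\|w\|^2-\frac12V^2 .$$
We use the time $s$ given by $ds=\omega\,dt$, and primes denote $d/ds$.

Let $\varrho>0$ be small. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\varrho^2/4]$ and to $0$ on $[\varrho^2/4,+\infty)$. From a large time $t_1$ on, we prescribe $\lambda$ by the feedback
$$\lambda=L(1+\nu u)=L+\frac u\omega,\qquad u=\vartheta(e)U(x). \tag{15}$$
Once a global solution with this feedback has been found, (15) defines $\lambda$ as a function of $t$.

With $\hat g=L\nabla\Phi_\lambda(x)=\nabla\Psi_{1+\nu u}(x)$, system (4) becomes
$$x'=w-\beta\nu\hat g,\qquad w'=-\hat g-L\nu\Big(\frac\alpha tx'+\frac{\dot b}{2b}w+\frac\varepsilon\omega x\Big). \tag{16}$$
The characterization of the envelope gradient in Section 2 gives $\hat g=\nabla f(x-\nu u\hat g)$. By the implicit function theorem, $\hat g$ is smooth in $(x,\nu u)$ near $\Gamma\times\{0\}$, and
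$$\hat g=\nabla f(x)-\nu u\,\nabla^2f(x)\nabla f(x)+O(\nu^2).$$

We choose the parameters in the order $\varrho$, $L$, $t_1$. Constants in $O(\cdot)$ do not depend on these choices. We write $o(1)$ for a quantity which, for fixed $\varrho$, becomes uniformly small on $t\geq t_1$ when first $L$ and then $t_1$ is taken large. If $b\to+\infty$, it suffices to take $L=1$ and $t_1$ large.

In this notation $\nu=o(1)$. Near the orbit, (16) differs by $O(\nu)$ from the system $x'=w$, $w'=-\nabla f(x)$, and
$$e'=\nu\Big(u\langle\nabla^2f(x)\nabla f(x),w\rangle-\beta\|\nabla f(x)\|^2+o(1)\Big). \tag{17}$$

(iii) *One revolution.* Take a section of phase space transversal to the orbit at $(X(0),X'(0))$. By the third property, it has smooth coordinates $(p_1,p_2,e)$ such that, on the box
$$\mathcal B=\{|p_1|\le\varrho,\ |p_2|\le\varrho,\ |e|\le\varrho^2\},$$
the unperturbed return map is $\big(\Lambda p_1+O(\varrho^2),\ \Lambda^{-1}p_2+O(\varrho^2),\ e\big)$.

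Start (16) in $\mathcal B$ at any time $s_0$ corresponding to $t\ge t_1$. By Gronwall's lemma and transversality, the solution returns to the section after a time $T+O(\varrho)+o(1)$. Meanwhile it stays within $O(\varrho)+o(1)$ of $(X,X')(s-s_0)$. The return time and the return point $(p_1^+,p_2^+,e^+)$ depend continuously on $s_0$ and on the initial point, and
$$p_1^+=\Lambda p_1+O(\varrho^2)+o(1),\qquad p_2^+=\Lambda^{-1}p_2+O(\varrho^2)+o(1).$$

During the revolution $e$ changes by $O(\nu)$, which we may assume to be at most $\varrho^2/4$. Also $\nu(s)/\nu(s_0)=1+o(1)$, since $\nu'/\nu=-\dot b/(2b\omega)$. If initially $|e|\ge\varrho^2/2$, then $\vartheta(e)$ is constant during the revolution. On the orbit, $\langle\nabla^2f\,\nabla f,X'\rangle=\phi\phi'$. So in this case (17) gives
$$e^+-e=\nu(s_0)\big(\vartheta(e)J-\beta I+O(\varrho)+o(1)\big).$$
By (14), this is positive if $e\le-\varrho^2/2$ and negative if $e\ge\varrho^2/2$. We can therefore choose the parameters so that, for all starting points in $\mathcal B$ and all starting times,
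$$|e^+|\le\varrho^2,\qquad|p_2^+|\le\varrho,\qquad \pm p_1^+>\varrho\ \text{ whenever }p_1=\pm\varrho. \tag{18}$$

(iv) *Infinitely many revolutions.* Start at time $t_1$ from $(p,0,0)$ with $p\in\mathcal I_0=[-\varrho,\varrho]$. Suppose that, for all $p$ in a compact interval $\mathcal I_j$, the first $j$ returns lie in $\mathcal B$, and that the first coordinate of the $j$-th return maps $\mathcal I_j$ onto $[-\varrho,\varrho]$. By (18) and the intermediate value theorem, some compact subinterval $\mathcal I_{j+1}$ has the same property for $j+1$.

A point of $\bigcap_j\mathcal I_j$ gives a solution which circulates near $\Gamma$ forever. It is bounded and does not converge. We extend the resulting $\lambda$ by the constant $\lambda(t_1)$ on $[t_0,t_1]$ and solve (4) backwards to $t_0$. By (15), $\lambda/L$ is uniformly close to $1$, and it tends to $1$ if $b\to+\infty$.

The function $\Psi\circ\operatorname{prox}_\Psi=f-\frac12\|\nabla f\|^2$ has gradient $(\mathrm{Id}-\nabla^2f)\nabla f\ne0$ on $\Gamma$. It is therefore bounded away from $\min\Psi$ on a small compact neighbourhood of $\Gamma$. Since $\operatorname{prox}_{\lambda\Phi}(x)=\operatorname{prox}_\Psi(x-\nu u\hat g)$, we obtain (13).

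(v) *Verification of (D).* It is enough to consider times beyond $t_1$. Let $\lambda_1=L+\vartheta(e)U_1(x)/\omega$. If $\kappa=0$, then $\lambda_1$ is constant. If $\kappa>0$, we use $U_1\le0$, $\dot\omega\ge0$ and $e'=O(\nu)$ to get
$$\dot\lambda_1\ge\big(\vartheta(e)U_1(x)\big)'\ge-2(1-\tau)\kappa+O(\varrho)+o(1)\ge-2\kappa .$$
The last inequality is one more smallness requirement in the choice of parameters. Furthermore,
$$0\le\lambda_1-\lambda\le2(1-\tau)\delta\sqrt{L/b}\le2\delta\sqrt{\lambda/b}.$$
For $t_1\le\tilde t\le t$ it follows that
$$\lambda(\tilde t)\le\lambda_1(t)+2\kappa(t-\tilde t)\le\lambda(t)+2\delta\sqrt{\lambda(t)/b(t)}+2\kappa(t-\tilde t),$$
which implies (D). ∎

**Remark 9.** Let $\kappa=0$ and $b\to+\infty$. The parameter constructed above eventually has the form $\lambda=1+u/\sqrt b$ with $-2\delta\le u\le0$. If $\delta\le\pi\beta/2$, every measurable parameter of this form gives convergence for all positive definite quadratic forms on $\mathbb R^d$.

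To see this, diagonalize the form and take $L=1$, so that $f(x)=\Omega^2x^2/2$ with $0<\Omega<1$. Now (16) is linear. As in (17), the energy $\mathcal E=f(x)+w^2/2$ satisfies
$$\mathcal E'=\nu\Omega^4\big(uxw-\beta x^2+o(1)\mathcal E\big)\quad\text{as }t\to+\infty.$$
Over one period of an unperturbed oscillation of amplitude $R$,
$$\int uxx'\,ds=\int(u+\delta)xx'\,ds\le2\delta R^2<\frac{\pi\beta R^2}\Omega=\beta\int x^2\,ds .$$
Hence each late period multiplies $\mathcal E$ by at most $1-c\nu$. Since $\int\nu\,ds=\int dt=+\infty$, we get $\mathcal E\to0$.

## 6 Analysis of the conditions

### 6.1 An exact criterion

For unbounded time scaling, Theorems 5 and 8 combine as follows.

**Corollary 10.** *Let $\alpha>n+3$, $b(t)\to+\infty$ and $\int_{t_0}^{+\infty}t\varepsilon(t)\,dt<+\infty$. Consider all $H$ and $\Phi$, all measurable $\lambda$ with $\inf\lambda>0$ that satisfy (D), and all trajectories. The following statements are equivalent:*

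1. *$\Phi_{\lambda(t)}(x(t))\to\Phi^*$ in every case;*
2. *$\Phi_{\lambda(t)}(x(t))-\Phi^*=o(1/(t^2b(t)))$ in every case;*
3. *$\kappa+\delta\le\beta$.*

The threshold has the same location for bounded $b$ and in the setting of Theorem 6. We do not decide the case of equality $\kappa+\delta=\beta$ when (B) fails.

### 6.2 Admissible Moreau parameters

Let $b$ be constant. Then our convergence results apply to every measurable $\lambda$ with values in an interval $[\lambda_-,\lambda_+]\subset(0,+\infty)$ such that
$$\sqrt{\lambda_+}-\sqrt{\lambda_-}<\frac\beta{\sqrt b}.$$
The switching frequency is unrestricted. If $\lambda_+\le\beta^2/b$, so is the ratio $\lambda_+/\lambda_-$. The construction in Theorem 8, with $\kappa=0$, shows that no larger constant than $\beta$ works for all intervals. We do not claim that $\beta$ is optimal for each individual interval.

For growing $b$ the admissible band has width $\beta/\sqrt{b(t)}$. Time scaling therefore improves the rate of the values by the factor $b(t)$, while it reduces the tolerance for fluctuations of $\sqrt\lambda$ by the factor $\sqrt{b(t)}$.

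### 6.3 Polynomial choice of $b$ and $\varepsilon$

Let $b(t)=b_0t^n$ and $\varepsilon(t)=\varepsilon_0t^{-d}$, where $b_0,\varepsilon_0,d>0$ and $0\le n<\alpha-3$. Let (5) hold with $\kappa+\delta<\beta$.

* If $d>2$, Theorem 5 gives the rate $o(t^{-n-2})$.
* If $d\le2$, $n+d>1$ and $\lambda(t)=o(t^{n+d})$, Theorem 6 gives strong convergence to $x^*$ and the rate $o(t^{-n-d})$.

In particular, for $d=2$ the fast rate and strong convergence hold together. The endpoint cases $\alpha=3$ and $(n,d)=(0,1)$, considered in [9] for monotone $\lambda$, are not covered here.

## 7 Appendix

*Proof of Lemma 7.*

(i) *The curve.* Choose a smooth $2\pi$-periodic function $\zeta$, for instance a smoothed triangular wave, such that
$$k:=\max|\zeta'|<1,\qquad\frac1{2\pi}\int_0^{2\pi}|\zeta'|>1-\tau .$$
For a large even integer $V$, put
$$\phi(\theta)=\phi_0(\theta)+\frac{\zeta(V^2\theta)}V,\qquad\phi_0(\theta)=1-\Big(1-\frac\tau2\Big)\cos2\theta .$$
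The function $\phi$ is $\pi$-periodic and tends to $\phi_0$ uniformly as $V\to\infty$. For large $V$ we have $\tau/4\le\phi\le2$ and $|\phi_\theta|\le kV+2$.

Let $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf t=(-\sin\theta,\cos\theta)$, and define $X$ by $X_\theta=V^2\mathbf t/\phi$. Since $X_\theta(\theta+\pi)=-X_\theta(\theta)$, this gives a closed strictly convex curve $\Gamma$ with outer normal $\mathbf n$. Introduce the time $s$ by $\theta'=\phi/V$. Then
$$X'=V\mathbf t,\qquad X''=-\phi\,\mathbf n,\qquad T=V\int_0^{2\pi}\frac{d\theta}\phi .$$
As $V\to\infty$,
$$I=V\int_0^{2\pi}\phi\,d\theta=V(2\pi+o(1)),\qquad T\min\phi^2\le2\pi V\min\phi=V(\pi\tau+o(1)),$$
$$\int_0^T\phi|\phi'|\,ds=\int_0^{2\pi}\phi|\phi_\theta|\,d\theta=V\Big(\int_0^{2\pi}|\zeta'|+o(1)\Big).$$
So the two inequalities of the second property hold for large $V$.

(ii) *The potential near the curve.* Fix $\Omega_0\in(k,1)$ and $c\in(0,1)$ with $[\Omega_0^2-4c,\Omega_0^2+4c]\subset(k^2,1)$. Since $T\to\infty$, we can choose $\Omega\in\frac{2\pi}T\mathbb N$ with $\Omega\to\Omega_0$. For large $V$, the $T$-periodic function
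$$A(s)=\Omega^2-2c\Omega\sin(2\Omega s)-c^2\sin^4(\Omega s)$$
takes values in that interval. It is the resonant coefficient of [8].

Put $a=A-3\phi^2/V^2$, regarded as a function of $\theta$. In a tubular neighbourhood of $\Gamma$, define
$$f_0\big(X(\theta)+d\,\mathbf n(\theta)\big)=\phi(\theta)d+\frac12a(\theta)d^2 .$$
On $\Gamma$ we have $f_0=0$ and $\nabla f_0=\phi\mathbf n=-X''$. Differentiating $\nabla f_0(X)=\phi\mathbf n$ in $\theta$, we find, in the basis $(\mathbf t,\mathbf n)$,
$$\nabla^2f_0=\begin{pmatrix}\phi^2/V^2&\phi\phi_\theta/V^2\\ \phi\phi_\theta/V^2&a\end{pmatrix}.$$
For large $V$ the determinant $\frac{\phi^2}{V^2}\big(a-\frac{\phi_\theta^2}{V^2}\big)$ is positive, and the matrix equals $\operatorname{diag}(0,A)+O(1/V)$. Hence $0\prec\nabla^2f_0\prec\mathrm{Id}$ on $\Gamma$.

(iii) *Extension to a Moreau envelope.* Consider the quantity that governs smooth convex interpolation [4, 14]:
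$$D(p,q)=f_0(p)-f_0(q)-\langle\nabla f_0(q),p-q\rangle-\frac12\|\nabla f_0(p)-\nabla f_0(q)\|^2 .$$
For $q=X(\theta)$ and $p=X(\theta+\varphi)$ with $0<|\varphi|\le\pi$,
$$D(p,q)=V^2\int_0^\varphi\frac{\phi(\theta)}{\phi(\theta+\rho)}\sin\rho\,d\rho-\frac12\big\|(\phi\mathbf n)(\theta+\varphi)-(\phi\mathbf n)(\theta)\big\|^2 .$$
Since $\phi\to\phi_0>0$ uniformly, there is $\varphi_0>0$, independent of large $V$, such that $\frac{\phi(\theta)}{\phi(\theta+\rho)}\frac{\sin\rho}\rho\ge k$ for $0<|\rho|\le\varphi_0$. Therefore, for large $V$,
$$D(p,q)\ge\frac k2V^2\min\{\varphi^2,\varphi_0^2\}-\frac12\min\{(kV+4)^2\varphi^2,16\}>0,$$
because $k>k^2$. We now fix $V$.

With $M=\nabla^2f_0(q)$, Taylor's formula gives
$$D(p,q)=\tfrac12\langle(M-M^2)(p-q),p-q\rangle+O(\|p-q\|^3),$$
and $M-M^2$ is uniformly positive definite near $\Gamma$. Thus $D\ge0$ for all pairs near $\Gamma$ whose distance is below a fixed positive number. For the remaining pairs we use continuity and the strict positivity of $D$ on $\Gamma\times\Gamma$ off the diagonal. We obtain a compact neighbourhood $\mathcal N$ of $\Gamma$ with $D\ge0$ on $\mathcal N\times\mathcal N$. Define
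$$\Psi(y)=\max_{q\in\mathcal N}\Big\{f_0(q)+\frac12\|\nabla f_0(q)\|^2+\langle\nabla f_0(q),y-q\rangle\Big\}.$$
This function is convex and Lipschitz continuous. The terms with $q\in\Gamma$ show that $\Psi(y)\ge\frac\tau4\|y\|-C$, so it is coercive.

Let $p\in\mathcal N$ and $y=p-\nabla f_0(p)$. The expression in braces then equals $f_0(p)-\frac12\|\nabla f_0(p)\|^2-D(p,q)$, so it is maximal at $q=p$. Hence $\nabla f_0(p)\in\partial\Psi(y)$, that is, $y=\operatorname{prox}_\Psi(p)$. By (3), $\Psi_1(p)=f_0(p)$. Thus $f=f_0$ on $\mathcal N$, and the first two properties are proved.

(iv) *The multipliers.* Let $x=X(\theta)+d\,\mathbf n(\theta)$ be a solution of $x''=-\nabla f(x)$ near the orbit, with energy $V^2/2$. Put $R=V^2/\phi$. The normal component of the equation and conservation of energy read
$$d''=(R+d)\theta'^2-\phi-ad,\qquad(R+d)^2\theta'^2=V^2-2f(x)-d'^2 .$$
Eliminating $\theta'$, we obtain
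$$d''=-\Big(a+\frac{3\phi^2}{V^2}\Big)d+O(d^2+d'^2).$$
So the differential of the return map in the variables $(d,d')$ is the monodromy matrix of $d''+A(s)d=0$. This matrix has determinant one. Direct differentiation shows that
$$d(s)=\sin(\Omega s)\exp\Big(c\int_0^s\sin^2(\Omega\rho)\,d\rho\Big)$$
is a solution, and $d(s+T)=e^{cT/2}d(s)$. The multipliers are therefore $\Lambda=e^{cT/2}>1$ and $1/\Lambda$. ∎
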